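# On Solving Sequential Games Locally: Exact Local Equilibria Are PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Local equilibria are meant to be a tractable substitute for global solutions of differentiable sequential games. With two moves, Follow-the-Ridge converges locally to exactly the strict local equilibria, whether or not the game is zero-sum. We show that in longer general-sum games, locality does not give tractability: deciding whether a given play is a strict local equilibrium is PSPACE-complete. This holds for two players with scalar moves and cubic costs, even if at every history the mover minimizes a parabola of curvature one. In such games it is PSPACE-hard to make any progress towards the unique equilibrium from an exponentially close starting point. On the positive side, an exact extension of Follow-the-Ridge takes polynomially many arithmetic operations per step when states and moves have bounded dimension. Under the exponential time hypothesis, the degree of the polynomial needed to test stationarity must grow linearly with this dimension.

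## 1 Introduction

We study deterministic games in which $K$ moves $z_1,\dots,z_K$ are made in order. Each mover sees the earlier moves, anticipates the later ones, and minimizes a smooth cost. Minimax and bilevel optimization are the case $K=2$. Multilevel optimization and dynamic games with feedback have larger $K$.

Global solutions are out of reach, so one asks that each move be *locally* optimal against locally optimal replies (Jin et al., 2020; Fiez et al., 2019). Wang, Zhang and Ba (2020) showed how to find such points when $K=2$. Their algorithm, Follow-the-Ridge (FR), moves the follower along its response surface, the *ridge*, as the leader descends. Apart from degenerate cases, its stable fixed points are exactly the local equilibria. The guarantee is the same for zero-sum and general-sum games.

This suggests that any sequential game is easy near a nondegenerate solution. For long general-sum games, however, no efficient exact method is known. The multilevel gradient method of Sato et al. (2021) has a cost bound that is factorial in $K$. Solvers for dynamic games discard higher derivatives of the responses and compute a different object, a *quasi*-equilibrium (Laine et al., 2023; Khan et al., 2026). We ask whether this compromise is necessary, and show that it is. Our contributions are as follows.

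- We prove that verifying a strict local equilibrium is PSPACE-complete (Theorem 1). The hard games have two players and no constraints. Their costs are cubic, one degree above the solvable quadratic case.
- We prove that hardness survives strong convexity at every move, bounded slopes of all ridges at the solution, and an exponentially accurate warm start.
- We extend FR to all $K$, keeping exact local convergence and a real spectrum (Theorem 2). If each state and move together have dimension at most $\sigma$, a step takes $N^{O(\sigma)}$ arithmetic operations on a game of size $N$.
- We prove that testing stationarity takes time $N^{\Theta(\sigma)}$ under the exponential time hypothesis (Theorem 3). Local methods thus escape the curse of dimensionality in zero-sum games, but not in general-sum games.

## 2 Preliminaries

### 2.1 Sequential Games and Their Ridges

A *play* is $z=(z_1,\dots,z_K)$ with $z_i\in\mathbb R^{d_i}$. The player making move $i$ has a smooth cost $f_i(z)$. In a two-player game, each $f_i$ is either Alice's cost $f$ or Bob's cost $g$.

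We define total derivatives $e_i$ for $i=K,\dots,1$. Suppose that $e_{>i}=(e_{i+1},\dots,e_K)$ is defined near $z$ and that its Jacobian $\partial_{>i}e_{>i}$ in the later moves is invertible. This is vacuous for $i=K$. The level set of $e_{>i}$ through $z$ is then locally parametrized by a map $R_i^z$, which completes the first $i$ moves to a play. The *reduced cost* of move $i$ is $\phi_i^z=f_i\circ R_i^z$. Evaluating derivatives at $z_{\le i}$, put
$$
V_i(z)=\partial_iR_i^z,\qquad e_i(z)=\nabla_i\phi_i^z,\qquad S_i(z)=\nabla_i^2\phi_i^z .
$$
Nearby points of the level set share its parametrization, so $e_i\circ R_i^z=\nabla_i\phi_i^z$. Hence
$$
V_i=\begin{bmatrix}0\\ I\\ -(\partial_{>i}e_{>i})^{-1}\partial_ie_{>i}\end{bmatrix},\qquad e_i=V_i^\top\nabla f_i,\qquad S_i=(De_i)V_i. \tag{1}
$$
These functions are smooth, and $S_i$ is the Schur complement of $\partial_{>i}e_{>i}$ in $\partial_{\ge i}e_{\ge i}$. The recursion therefore continues exactly when $S_i$ is invertible.

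**Definition 1.** A play is *regular* if every $S_i$ is defined and invertible. A regular play is *stationary* if every $e_i$ vanishes. It is a *strict local equilibrium* if, in addition, every $S_i\succ0$.

At a stationary point, the level sets are the ridges $\{e_{>i}=0\}$. Definition 1 is thus backward induction with the second-order sufficient condition at each move. For $K=2$ it gives the strict local Stackelberg equilibria of Wang et al. (2020).

### 2.2 Computational Model

A game is specified by an initial state $s_0$, dynamics $s_i=T_i(s_{i-1},z_i)$, the owner of each move, and stage costs $c_i^\pi(s_{i-1},z_i)$ for each player $\pi$. A player's cost is the sum of their stage costs. All functions are polynomials with rational coefficients, listed by monomials with exponents in unary.

We write $N$ for the input length and call $\sigma=\max_i(\dim s_{i-1}+d_i)$ the *width*. Any game with polynomial costs has this form with linear dynamics, since the state can store the history. *Verification* is the problem of deciding whether a given rational play is a strict local equilibrium.

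## 3 Limitations of Low-Order Models

Local methods usually replace the costs by Taylor polynomials of low degree. To see why this fails here, let $\theta=\pm1$ and consider scalar moves with
$$
f_1=-z_2,\qquad f_i=\tfrac12z_i^2-z_{i+1}\quad(1<i<K),\qquad f_K=\tfrac12z_K^2+\tfrac\theta2z_1^2z_2\cdots z_K .
$$
Backward induction gives the responses $z_i=-\frac\theta2z_1^2z_2\cdots z_{i-1}$ for $i\ge2$. The first mover's reduced cost is $\frac\theta2z_1^2$. So the origin is a strict local equilibrium exactly when $\theta=1$, although the two games agree to order $K$ there.

The need for high derivatives was observed by Laine et al. (2023). It does not by itself imply computational hardness, and this example is easy to solve from its description. The next section rules out every efficient algorithm, however it uses the description.

## 4 The Complexity of Following the Ridge

**Theorem 1 (PSPACE-completeness).** *Verification is PSPACE-complete. More precisely, take a closed quantified Boolean formula and a rational $\delta\in(0,1]$. Let $\theta=1$ if the formula is true and $\theta=-1$ otherwise. In polynomial time one can construct two games, each with two players, scalar moves and cubic costs, with the following properties.*

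*(a) In the first game, at every move and every history, the mover's cost under optimal continuation is*
$$\tfrac12\big(z_i-r_i(z_{<i})\big)^2+\text{terms independent of }z_i$$
*for a polynomial $r_i$. The unique subgame-perfect play, which is also the only stationary point, is*
$$z^*=(\theta\delta,0,\dots,0).$$

*(b) In the second game, the origin is stationary, with $S_1=\theta$ and $S_i=1$ for $i>1$.*

*In both games, an absolute constant bounds the coefficients, the number of monomials containing any one move, and the operator norms of all ridge Jacobians $DR_i$ at the stationary point. The number of moves does not depend on $\delta$.*

In (a), every point strictly closer to $z^*$ than the origin has a first coordinate of sign $\theta$. Unless $\mathrm P=\mathrm{PSPACE}$, taking $\delta=1$ rules out efficient approximation to constant accuracy. Taking $\delta=2^{-K}$ rules out efficient progress from an exponentially close start. Part (b) concerns the other half of exactness, which is to reject stationary points that are not equilibria.

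The proof rests on a two-move exchange. Suppose Alice's and Bob's future costs are affine in a variable $v$, with slopes $a$ and $b$ that depend on the history. Alice quotes a price, and Bob then shifts $v$. With suitable quadratic stage costs, the optimal price is proportional to $b-a/c^2$, for a constant $c$ of our choice. Bob can be charged any function of this price without changing either decision.

Combining several values of $c$, and exchanging the players' roles, we can add *any* two cubic polynomials in $(a,b)$ to the two future costs. These costs then act as two registers, each holding a polynomial with possibly exponentially many monomials. We can substitute different values into the two registers and multiply the results, which suffices to evaluate quantifiers. Appendix A gives the proof.

**Remark 1 (Feedback equilibria).** An idle control $x$, which costs its owner $x^2/2$ and has no other effect, is always set to zero. Adding idle controls turns our games into alternating or simultaneous-move dynamic games. The hardness therefore applies to local feedback Stackelberg and feedback Nash equilibria, with linear dynamics and cubic stage costs.

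### 4.1 Exact Local Convergence for Any Number of Moves

We let each mover descend its reduced cost while all later movers keep their total derivatives unchanged to first order.

> **Algorithm 1: Follow-the-Ridge with $K$ moves**
>
> Given learning rates $\eta_1,\dots,\eta_K>0$, repeat:
> 1. Compute $e_i(z)$ and $V_i(z)$ for all $i$ by the recursion (3) in Appendix B.
> 2. Set $z\leftarrow z-\sum_i\eta_iV_i(z)e_i(z)$.

For $K=2$, this is Algorithm 2 of Wang et al. (2020).

**Theorem 2 (Exact local convergence).**

*(a) The regular fixed points of Algorithm 1 are the stationary points. At such a point, the eigenvalues of its Jacobian are those of the symmetric matrices $I-\eta_iS_i$. A strict local equilibrium with $\eta_i\|S_i\|<2$ for all $i$ attracts a neighborhood at a linear rate. At a stationary point that is not a strict local equilibrium, some eigenvalue exceeds one.*

*(b) One step at a regular point takes $\mathrm{poly}(N,M)$ arithmetic operations and comparisons, where*
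$$M=\binom{K+1+\sigma}{\sigma}.$$
*The same bound holds for testing each condition of Definition 1.*

Part (a) extends the triangularization argument of Wang et al. For (b), we propagate Taylor polynomials of the future costs backwards, losing one degree per move. The bound is polynomial if either $K$ or $\sigma$ is fixed.

**Remark 2 (Zero-sum and quadratic games).** If $g=-f$, a move that is stationary for one player is stationary for both. By the envelope theorem no degree is lost, so quadratic models suffice for verification, as in differential dynamic programming (Mayne, 1966). In linear-quadratic games, all future costs are quadratic (Başar and Olsder, 1999). In both classical cases, verification takes $\mathrm{poly}(N)$ arithmetic operations and comparisons at any width.

### 4.2 The Dependence on Width

We use the randomized exponential time hypothesis (ETH): for some $c_0>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time $O(2^{c_0n})$.

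**Theorem 3 (A local curse of dimensionality).** *Whether a rational play is stationary can be decided in randomized time $N^{O(\sigma)}$. Under ETH, there is a $c>0$ such that for every sufficiently large fixed $\sigma$, neither this problem nor verification can be solved in time $O(N^{c\sigma})$. The lower bound holds for two players, scalar moves, linear dynamics and cubic stage costs, at regular plays with every $S_i=1$.*

The proof, in Appendix C, makes the opening price proportional to one coefficient of a high-degree polynomial in about $\sigma$ variables.

## 5 Related Work

For two moves, local convergence was developed by Jin et al. (2020), Fiez et al. (2019) and Wang et al. (2020). Chen et al. (2026) treat degenerate local minimax points. Finding a first-order equilibrium of a constrained min-max problem is PPAD-hard and requires exponentially many queries (Daskalakis et al., 2021; Bernasconi and Castiglioni, 2026; Bernasconi et al., 2026). There the difficulty is global search, and a candidate can be checked with one gradient. In Theorem 1(a), there are only two candidates.

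Checking local optimality is hard in degenerate or constrained minimization (Murty and Kabadi, 1987) and in bilevel linear programming (Vicente et al., 1994). Multilevel linear programs are hard for successive levels of the polynomial hierarchy (Jeroslow, 1985). Subgame-perfect play is PSPACE-hard in succinct finite games (e.g., Paes Leme et al., 2012). These results use degeneracy, constraints or discrete choices. To our knowledge, Theorem 1 is the first PSPACE-hardness result for unconstrained smooth games in which every reduced problem is strongly convex.

The closest algorithmic work is that of Laine et al. (2023), who derive trajectory-level conditions for local feedback Nash equilibria. They note that evaluating the nested derivatives in these conditions is impractical, and approximate them. Li et al. (2024) and Khan et al. (2026) develop approximations for Stackelberg and mixed hierarchies. Theorem 1 shows that, unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time replacement for these approximations can guarantee a nearby trajectory.

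Several of our tools come from elsewhere. Arithmetizing quantifiers and restoring multilinearity are due to Shamir (1992) and Shen (1992). Our sequence of polynomials resembles the self-reducible family of Trevisan and Vadhan (2007). Using payments to elicit a hard-to-compute number is the idea behind rational proofs (Azar and Micali, 2012). Power-series dynamic programming goes back to Al'brekht (1961). Packing clauses into a few integers is standard in lower bounds for integer programming (e.g., Fomin et al., 2018). The new step is to realize these computations by strongly convex backward induction with two players.

## 6 Conclusion

The agreement between zero-sum and general-sum games found by Follow-the-Ridge persists for convergence as the number of moves grows, but fails for computational cost. In long general-sum games, verifying a local equilibrium is PSPACE-complete, and bounded width restores polynomial arithmetic cost. Our results concern exact best responses and distance to the resulting play. They do not address equilibria in which every mover may be $\varepsilon$-suboptimal.

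## References

- E. G. Al'brekht. On the optimal stabilization of nonlinear systems. *J. Appl. Math. Mech.*, 1961.
- P. Azar and S. Micali. Rational proofs. *STOC*, 2012.
- T. Başar and G. J. Olsder. *Dynamic Noncooperative Game Theory*. SIAM, 1999.
- M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.
- M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
- A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.*, 1977.
- Y. Chen, K. Cui, J. Kim and W. Tang. First-order convergence to local minimax points. arXiv:2612.22308, 2026.
- C. Daskalakis, S. Skoulakis and M. Zampetakis. The complexity of constrained min-max optimization. *STOC*, 2021.
- T. Fiez, B. Chasnov and L. Ratliff. Convergence of learning dynamics in Stackelberg games. arXiv:1906.01217, 2019.
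- F. Fomin, F. Panolan, M. S. Ramanujan and S. Saurabh. On the optimality of pseudo-polynomial algorithms for integer programming. *ESA*, 2018.
- R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- R. Jeroslow. The polynomial hierarchy and a simple model for competitive analysis. *Math. Program.*, 1985.
- C. Jin, P. Netrapalli and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.
- H. Khan et al. Efficiently solving mixed-hierarchy games with quasi-policy approximations. arXiv:2602.01568, 2026.
- F. Laine, D. Fridovich-Keil, C.-Y. Chiu and C. Tomlin. The computation of approximate generalized feedback Nash equilibria. *SIAM J. Optim.*, 2023.
- J. Li, S. Sojoudi, C. Tomlin and D. Fridovich-Keil. The computation of approximate feedback Stackelberg equilibria in multi-player nonlinear constrained dynamic games. arXiv:2401.15745, 2024.
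- D. Mayne. A second-order gradient method for determining optimal trajectories of non-linear discrete-time systems. *Int. J. Control*, 1966.
- K. Murty and S. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Math. Program.*, 1987.
- R. Paes Leme, V. Syrgkanis and É. Tardos. The curse of simultaneity. *ITCS*, 2012.
- R. Sato, M. Tanaka and A. Takeda. A gradient method for multilevel optimization. *NeurIPS*, 2021.
- T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
- A. Schönhage. On the power of random access machines. *ICALP*, 1979.
- A. Shamir. IP = PSPACE. *JACM*, 1992.
- A. Shen. IP = PSPACE: simplified proof. *JACM*, 1992.
- L. Stockmeyer and A. Meyer. Word problems requiring exponential time. *STOC*, 1973.
- L. Trevisan and S. Vadhan. Pseudorandomness and average-case complexity via uniform reductions. *Comput. Complexity*, 2007.
- L. Vicente, G. Savard and J. Júdice. Descent approaches for quadratic bilevel programming. *JOTA*, 1994.
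- Y. Wang, G. Zhang and J. Ba. On solving minimax optimization locally: A Follow-the-Ridge approach. *ICLR*, 2020. arXiv:1910.07512.

## A Proof of Theorem 1

We prove hardness here. Membership in PSPACE is proved in Appendix B.3.

### A.1 From Programs to Games

A *program* has a finite set of variables and two registers $F,G$. The registers hold polynomials and are initially zero. Each instruction *eliminates* one variable $v$. Let $s$ denote the variables that remain afterwards. The instruction is legal if both registers are affine in $v$:
$$F=F_0(s)+a(s)v,\qquad G=G_0(s)+b(s)v .$$
We call $a,b$ its *slopes*. The instruction is specified by two polynomials $\alpha,\beta$ of total degree at most three in the symbols $(s,a,b)$. It performs
$$F\leftarrow F_0+\alpha(s,a(s),b(s)),\qquad G\leftarrow G_0+\beta(s,a(s),b(s)). \tag{2}$$

We turn each instruction into a block of moves that determines $v$. Blocks are played in the reverse of program order, so that backward induction runs the program. In particular, $s$ is fixed before the block of $v$ is played.

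**Lemma 1.** *Given $\alpha,\beta$, one can construct in polynomial time a block of sixteen scalar moves, with $v$ a sum of eight of them. Its stage costs are cubic in $s$ and these moves. If Alice's and Bob's future costs after the block are $F$ and $G$, both affine in $v$, then:*

1. *at every history in the block, the mover minimizes a parabola of curvature one;*
2. *the optimal moves are fixed linear combinations of $a(s)$ and $b(s)$;*
3. *the future costs before the block are given by (2).*

*Proof.* An *exchange led by Alice* has a parameter $c\in\{1,2,3,4\}$ and a polynomial $h_c$. Alice chooses $p$, and Bob then chooses $q$. They pay, respectively,
$$\tfrac{c^2}{2}q^2\qquad\text{and}\qquad\tfrac12q^2-\tfrac pcq+h_c\big(s,\tfrac pc\big).$$
An exchange led by Bob has the roles reversed and uses a polynomial $h'_c$. The block consists of all eight exchanges in any fixed order, and $v$ is the sum of their $q$'s.

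Consider an exchange led by Alice. Suppose the costs after it are $aq$ and $bq$, plus terms fixed before it. Bob's cost has second derivative one in $q$, and he chooses
$$q=p/c-b .$$
Alice then minimizes $\frac{c^2}2q^2+aq$, which has second derivative one in $p$. At her optimum,
$$q=-a/c^2,\qquad p/c=b-a/c^2 .$$
Including $aq$ and $bq$, the exchange contributes
$$-\frac{a^2}{2c^2}\quad\text{to Alice},\qquad-\frac{a^2}{2c^4}+h_c\big(s,b-a/c^2\big)\quad\text{to Bob}.$$
The case led by Bob is symmetric. These contributions depend only on $s$, so the slopes in all earlier $q$'s of the block remain $a$ and $b$. Our supposition therefore holds for all eight exchanges by backward induction. This proves the first two claims.

Put $\kappa=\sum_c1/(2c^2)$ and $\kappa'=\sum_c1/(2c^4)$. The future costs before the block are
$$
\begin{aligned}
&F_0-\kappa a^2-\kappa'b^2+\textstyle\sum_ch'_c(s,a-b/c^2),\\
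&G_0-\kappa'a^2-\kappa b^2+\textstyle\sum_ch_c(s,b-a/c^2).
\end{aligned}
$$
For each $k\le3$, the four forms $(b-a/c^2)^k$ span the homogeneous polynomials of degree $k$ in $(a,b)$, by the Vandermonde determinant. Working monomial by monomial, we choose $h_c$ of degree at most three with
$$\textstyle\sum_ch_c(s,b-a/c^2)=\beta+\kappa'a^2+\kappa b^2 .$$
We choose $h'_c$ symmetrically. This gives (2). The construction uses only $\alpha,\beta$, and never the contents of the registers. ∎

### A.2 Two Substitutions and a Product

We say that the registers *store* a multilinear polynomial $P(u)$ if $F=G=wP(u)$ for a further variable $w$.

**Lemma 2.** *Suppose the registers store $P(u_1,\dots,u_k)$. Let $\xi,\zeta$ be $k$-tuples of polynomials of degree at most two in fresh variables $u'$. Let $\gamma(u',a,b)$ have degree at most two. If*
$$P'(u')=\gamma\big(u',P(\xi(u')),P(\zeta(u'))\big)$$
*is multilinear, then $k+1$ legal instructions make the registers store $P'$.*

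*Proof.* For $j=1,\dots,k$, eliminate $u_j$ with $(\alpha,\beta)=(\xi_ja,\zeta_jb)$. This substitutes $\xi_j$ for $u_j$ in $F$, and $\zeta_j$ for $u_j$ in $G$. Only fresh variables are introduced, so both registers stay affine in each remaining old variable. We reach $F=wP(\xi)$ and $G=wP(\zeta)$. Now eliminate $w$ with $\alpha=\beta=w'\gamma(u',a,b)$, where $w'$ is fresh. ∎

We need three cases of the lemma. Unaffected variables are renamed to fresh ones, which we suppress in the notation.

- **Expand.** Replace one variable $t$ by $t't''$ or by $1-t'$. Here $\xi=\zeta$ and $\gamma=a$.
- **Merge.** Replace $P(t',t'',u)$ by $(1-t)P(0,0,u)+tP(1,1,u)$. On Boolean inputs this identifies $t'$ and $t''$.
- **Quantify.** Replace $P(x,u)$ by $\gamma(P(0,u'),P(1,u''))$, where $u',u''$ are disjoint copies of $u$. Use $\gamma=ab$ for $\forall$ and $\gamma=a+b-ab$ for $\exists$.

Each result is multilinear.

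### A.3 Evaluating the Formula

Consider $Q_1x_1\cdots Q_nx_n\,\psi$, where $\psi$ is a formula of size $L$ with AND and NOT gates in which every $x_j$ occurs. Computing its truth value $\chi\in\{0,1\}$ is PSPACE-complete (Stockmeyer and Meyer, 1973). Note that $\theta=2\chi-1$.

We carry three *guard* variables $y_1,y_2,y_3$, which will force the equilibrium moves to be zero. The program starts with three instructions:

1. Eliminate a dummy variable with $\alpha=\beta=wt_0t_1$.
2. Eliminate $t_0$ with $(\alpha,\beta)=(y_1y_2a,\ y_1y_2b)$.
3. Eliminate $t_1$ with $(\alpha,\beta)=(y_3ta,\ y_3tb)$.

The registers now store $y_1y_2y_3t$. Expand $t$ down the tree of $\psi$ until there is one variable per leaf. Then merge leaves with the same label. The stored polynomial agrees with $y_1y_2y_3\psi(x)$ on Boolean inputs.

For $j=n,\dots,1$, quantify $x_j$ and then merge the two copies of every remaining variable, including the guards. After round $j$, the stored polynomial agrees on Boolean inputs with $y_1y_2y_3\cdot(Q_jx_j\cdots Q_nx_n\psi)$. A multilinear polynomial is determined by its Boolean values, so we end with
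$$F=G=\chi\,wy_1y_2y_3 .$$
We have applied Lemma 2 $O(L^2)$ times, each time with $O(L)$ variables.

**Lemma 3.** *In every instruction so far, both slopes have no constant or linear terms.*

*Proof.* The first three instructions have slopes $0$, $wt_1$ and $wy_1y_2$.

Afterwards, every monomial of the stored polynomial contains a copy of each guard. Expanding, quantifying and merging non-guards clearly preserve this property. When the two copies of a guard $y$ are merged, we have $P(0,0,u)=0$. The result is then $yP(1,1,u)$, which also has the property.

In one application of Lemma 2, copies of at most one guard are replaced by constants. The other guards are only renamed. When $u_j$ is eliminated, differentiation affects at most one further guard. So every monomial of either slope contains $w$ and a copy of a remaining guard. When $w$ is eliminated, every monomial of either slope contains copies of two different guards. ∎

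### A.4 The Two Games

Eliminate $y_1$ and then $y_2$, each with $(\alpha,\beta)=(0,b)$. These slopes also have no constant or linear terms. We are left with $(F,G)=(0,\chi wy_3)$.

**Game (a).** Eliminate $y_3$ with $(\alpha,\beta)=(0,\delta(2b-w))$. The slopes are $(0,\chi w)$, and the registers become $(0,\theta\delta w)$. Convert the program into blocks by Lemma 1. Before all blocks, place one exchange led by Alice with $c=1$ and $h_1=0$, and let $w$ be its move $q$. Every program variable is linear in the moves, so the costs are cubic.

By Lemma 1 and its proof, every mover faces a parabola of curvature one at every history, with a polynomial minimizer. In the opening exchange, $a=0$ and $b=\theta\delta$. Hence $p=\theta\delta$ and $w=q=0$.

Now proceed through the blocks in playing order. If all earlier program variables are zero, the slopes of the next block vanish, because they have no constant terms. All moves of that block are then zero. Thus the subgame-perfect play is $z^*=(\theta\delta,0,\dots,0)$.

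Downward induction on $i$ shows that the ridge $\{e_{>i}=0\}$ consists of the plays with optimal continuation after move $i$. On it, $e_i=z_i-r_i(z_{<i})$ and $S_i=1$. So $z^*$ is a strict local equilibrium and the only stationary point. In particular, $(\delta,0,\dots,0)$ passes verification exactly when the formula is true.

**Game (b).** Introduce one more variable $x$, which is Alice's opening move and has no stage cost. Eliminate $y_3$ with $(0,x(2b-w))$, giving registers $(0,\theta xw)$. Then eliminate $w$ with $(xb/2,0)$. Its slopes are $(0,\theta x)$, and the registers become $(\theta x^2/2,0)$.

At $x=0$, all later optimal moves vanish as before. The origin is therefore stationary, with $S_1=\theta$ and all other $S_i=1$.

**The uniform bounds.** Every instruction has boundedly many monomials, bounded coefficients and no constant term. Each program variable is mentioned by boundedly many instructions and is a sum of at most eight moves. This bounds the coefficients of $f,g$ and the number of monomials containing a given move.

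In an exchange led by Alice, the responses are $p=cb-a/c$ and $q=p/c-b$, and symmetrically for Bob. Outside the first two blocks played, the slopes have zero derivative at the stationary point. The linearized responses there are $\Delta p=0$ and $\Delta q=\Delta p/c$. The linearized game thus splits into independent groups of boundedly many moves, each with bounded coefficients. This bounds every $\|DR_i\|$ by an absolute constant. ∎

## B Proof of Theorem 2 and Membership in PSPACE

### B.1 Exact Local Convergence

By (1), $V=[V_1\ \cdots\ V_K]$ is block triangular with identity diagonal, so it is invertible. Let $\Lambda=\operatorname{diag}(\eta_iI)$. The update is $z\mapsto z-V\Lambda e$, and its fixed points are the zeros of $e$.

At a fixed point the Jacobian is $I-V\Lambda\,De$, which is similar to $I-\Lambda(De)V$. For $j>i$ we have $(De_j)V_i=0$, since $V_i$ is tangent to a level set of $e_j$. Also $(De_i)V_i=S_i$. The latter matrix is therefore block triangular, with diagonal blocks $I-\eta_iS_i$.

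If every $S_i\succ0$ and $\eta_i\|S_i\|<2$, the spectral radius is below one. The update is then locally a contraction in a suitable norm. If instead some invertible $S_i$ is not positive definite, it has a negative eigenvalue, and the Jacobian has an eigenvalue above one. ∎

### B.2 The Cost of a Step

Fix a play $z$ and compute its states $s_0,\dots,s_{K-1}$. Let $\pi(i)$ be the owner of move $i$. Starting from $W_K^\pi=0$, define for $i=K,\dots,1$, near $(s,x)=(s_{i-1},z_i)$,
$$
\begin{aligned}
Q_i^\pi(s,x)&=c_i^\pi(s,x)+W_i^\pi(T_i(s,x)),\\
\nabla_xQ_i^{\pi(i)}(s,\rho_i(s))&=e_i(z),\qquad\rho_i(s_{i-1})=z_i,\\
W_{i-1}^\pi(s)&=Q_i^\pi(s,\rho_i(s)).
\end{aligned}\tag{3}
$$
By downward induction, $R_i^z$ continues a history using the policies $\rho_j$ for $j>i$. Hence $\phi_i^z$ equals $Q_i^{\pi(i)}$ plus costs paid before move $i$. It follows that $e_i(z)$ and $S_i(z)$ are the gradient and Hessian of $Q_i^{\pi(i)}$ in $x$ at $(s_{i-1},z_i)$. If $S_i$ is singular, we report that $z$ is not regular. Otherwise the second line of (3) defines $\rho_i$.

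Suppose we know the Taylor polynomials of all $W_i^\pi$ at $s_i$ through degree $i+1$. Composition gives $Q_i^\pi$ through degree $i+1\ge2$, and so gives $e_i$ and $S_i$. To find $\rho_i$, start from the constant $\rho=z_i$ and iterate
$$\rho\leftarrow\rho-S_i^{-1}\big(\nabla_xQ_i^{\pi(i)}(s,\rho)-e_i\big),$$
truncating at degree $i$. The derivative of this map in $\rho$ vanishes at the base point. Each iteration therefore raises the order of the error by at least one. After $i$ iterations, $\rho_i$ is correct through degree $i$. One more composition gives $W_{i-1}^\pi$ through degree $i$, which completes the induction. Finally, the $V_i$ follow from the first derivatives of the $T_j$ and $\rho_j$ by the chain rule.

Each Taylor polynomial has at most $\sigma$ variables and degree at most $K+1$, so it has at most $M$ coefficients. A truncated product takes $O(M^2)$ operations. A composition requires at most $K+1$ such products for each of at most $M$ monomials. We perform $\mathrm{poly}(N)$ sums, products, derivatives, compositions and matrix inversions in total. This proves part (b). ∎

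### B.3 Membership in PSPACE

For verification, run B.2 and invert each $S_i$ by elimination without pivoting. Accept exactly when all pivots are positive and all $e_i$ vanish.

Since $\log_2M\le K+1+\sigma$, each operation on Taylor polynomials has an arithmetic circuit of fan-in two and depth $\mathrm{poly}(N)$. To obtain it, treat monomials in parallel and add along binary trees. The whole computation thus has depth $D=\mathrm{poly}(N)$.

Represent rationals as unreduced pairs of integers. Values computed after a zero pivot are irrelevant, since that pivot already causes rejection. Each layer increases bit length by at most a constant factor, so all integers have $2^{O(D)}N$ bits. Addition, multiplication and comparison of such integers have uniform Boolean circuits of depth $\mathrm{poly}(N)$.

We obtain a Boolean circuit of polynomial depth. Its gates have names of polynomial length, built from step numbers, exponent vectors and bit positions, and their inputs can be computed in polynomial space. Depth-first evaluation then uses polynomial space (Borodin, 1977). ∎

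## C Proof of Theorem 3

**Upper bound.** Testing regularity and stationarity in B.2 uses only arithmetic and zero tests, and $M\le(K+2)^\sigma$. Keep numerators and denominators as straight-line programs. Whether such a program computes zero can be tested in randomized polynomial time by reduction modulo random primes (Schönhage, 1979). After amplifying each test, the total time is $N^{O(\sigma)}$.

**A hard coefficient.** In 1-in-3-SAT, every clause has three literals, exactly one of which must be true. The sparsification lemma (Impagliazzo et al., 2001) and the linear-size reduction from 3-SAT (Schaefer, 1978) have the following standard consequence. Under ETH, there is a $c_1>0$ such that 1-in-3-SAT with $m$ clauses has no $O(2^{c_1m})$ algorithm.

Fix $k=\sigma-5\ge1$, and split the clauses into $k$ groups of size at most $\lceil m/k\rceil$. Give clause number $t\ge0$ of group $l$ the weight vector with $4^t$ in coordinate $l$ and zeros elsewhere. Let $\tau$ be the sum of all weights. For a literal $\ell$, let $A_\ell$ be the sum of the weights of its occurrences. Define
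$$H(u_1,\dots,u_k)=\prod_j\big(u^{A_{x_j}}+u^{A_{\neg x_j}}\big).$$
A clause has at most three true literals, so no carries occur in base four. The coefficient of $u^\tau$ in $H$ therefore counts the solutions. Moreover, $|\tau|\le k4^{\lceil m/k\rceil}$ and $\sum_\ell|A_\ell|=3|\tau|$, where $|\cdot|$ is the sum of the coordinates.

**The exchange.** The state consists of $s=(u,w,w',y)$ and one coordinate holding the latest price, so the width is $k+5$. Initially $s=s^*=(0,1,0,0)$.

An exchange $(v,\lambda)$ is specified by a coordinate $v$ of $s$ and a polynomial $\lambda(s)$ of degree at most two. Alice chooses $p$, and Bob chooses $q$. They pay $\frac12q^2$ and $\frac12q^2-pq+\lambda(s)p$, respectively. Then $v$ increases by $q$.

Suppose $v\ne y$, and the future costs after the exchange equal $(0,G)$ near $s^*$, where $G$ is a polynomial divisible by $y$. Then $\partial_vG(s^*)=\partial_v^2G(s^*)=0$. Writing $\mathbf 1_v$ for the unit vector, Bob's first-order condition is
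$$q-p+\partial_vG(s+q\mathbf 1_v)=0 .$$
It holds at $(s,p,q)=(s^*,0,0)$, where his curvature is one and $\partial q/\partial p=1$. Alice's curvature there is also one. For $s$ near $s^*$, she obtains $q=0$ by choosing $p=\partial_vG(s)$. The future costs before the exchange are thus
$$(0,\ G+\lambda\,\partial_vG).$$
The new polynomial is again divisible by $y$, and at $s^*$ both optimal moves are zero.

**Building and differentiating $H$.** We list exchanges in reverse playing order. Give Bob the terminal cost $G=yw$, included in his last stage cost. On a polynomial $G=y\big(wP(u)+w'P'(u)\big)$, the following exchanges act as shown.

| Exchange $(v,\lambda)$ | New pair $(P,P')$ |
|---|---|
| $(w,\ w')$ | $(P,\ P'+P)$ |
| $(w,\ (u_l-1)w)$ | $(u_lP,\ P')$ |
| $(w',\ (u_l-1)w')$ | $(P,\ u_lP')$ |
| $(w',\ w-w')$ | $(P+P',\ 0)$ |

From $(P,0)$, we can copy $P$, multiply the two copies by monomials, and add them. Doing this for each factor of $H$ gives $G=ywH$ after $O(m+|\tau|)$ exchanges.

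Next, if $G=yw^jP(u)$ with $j\ge1$, the exchanges $(u_l,-jw)$ and $(w,-w/j)$ give
$$yw^jP\ \longmapsto\ yw^jP-jyw^{j+1}\partial_lP\ \longmapsto\ yw^{j+1}\partial_lP .$$
After $2|\tau|$ further exchanges, we have $G=yw^{|\tau|+1}\partial^\tau H$.

Open the game with the exchange $(y,0)$. At the zero play, all later moves have $e_i=0$ and $S_i=1$. Bob's reduced cost in the opening exchange is
$$\tfrac12q^2-pq+q\,\partial^\tau H(0).$$
Hence $e_2=\partial^\tau H(0)$ and $S_2=1$. The level set through the zero play is $q=p$, so $e_1=0$ and $S_1=1$. The zero play is therefore regular with all $S_i=1$. It is stationary, and then a strict local equilibrium, exactly when the instance has no solution.

**Running time.** For fixed $k$, the game has size $N\le\mathrm{poly}(m)4^{m/k}$ and can be constructed within a bound of the same form. Since $\sigma\le6k$, an $O(N^{c\sigma})$ algorithm would solve 1-in-3-SAT in time
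$$\mathrm{poly}(m)\big(2^{2m/k}+2^{12cm}\big).$$
For $c<c_1/12$ and $k>2/c_1$, this contradicts ETH. ∎
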